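# Two-step attraction radii of random Hebbian nets near capacity are planted-clique-hard to certify

Claude

*Autonomous unpublished manuscript*

**Abstract**

Floréen and Orponen showed that direct attraction radii in Hopfield nets are easy to compute, whereas two-step radii are NP-hard. We ask whether this boundary persists when $m$ random patterns are stored in $n$ nodes by Hebb's rule. For $m=\lfloor n/(4\ln n)\rfloor$, the $k$-step radius of a pattern is $\Omega(n^{1-2^{-k}})$ with high probability. We prove that, under the planted clique hypothesis, no polynomial time algorithm can certify it to be at least $n^{1/2+\epsilon}$, for any fixed $k$ and $\epsilon>0$. Thus essentially nothing beyond the direct radius can be certified. For the asymptotic radius and all $m\le n/(4\ln n)$, we certify $\Omega(\min\{n,\ n^{3/2}/(m\ln^{3/2}n)\})$ in polynomial time. This is optimal up to a factor $n^\epsilon$ if a certain non-Gaussian component problem is hard.

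---

A *Hebbian net* [5] stores the $m$ columns of a matrix $A\in\{-1,+1\}^{n\times m}$ in $n$ binary nodes. Its thresholds are zero and its weight matrix is $W=AA^T-mI$. An update of node $i$ replaces its state $x_i$ by $\operatorname{sgn}((Wx)_i)$, where $\operatorname{sgn}(0)=1$. A *synchronous* step updates all nodes at once. An *asynchronous* computation updates them singly, in any order that visits each node infinitely often.

Let $u$ be the first column of $A$. Its *$k$-step attraction radius* $r_k$ is the largest $r\le n$ such that $k$ synchronous steps take every vector within Hamming distance $r$ of $u$ to $u$. The radius $r_1$ is called *direct*. Removing the time limit gives the *asymptotic* radius $r_\infty$, and requiring convergence to $u$ in every asynchronous computation gives $r_{\rm as}$. If $u$ is not stable, all radii are $-1$.

Floréen and Orponen [4] proved that in general Hopfield nets the direct radius is computable in polynomial time, while the two-step and asymptotic radii are NP-hard even to approximate. (Related worst-case results are surveyed in [10].) Their hard instances are wired to evaluate a formula. Does the difficulty that begins at the second step also affect ordinary memories, in which $A$ is uniformly random?

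Typical radii of such memories are known to be large [6], so the algorithmic task is to verify this for the net at hand. Following [13], we say that a bound such as $r_k\ge r$ *can be certified* if some randomized polynomial time algorithm never accepts an $A$ that violates the bound, and accepts a uniformly random $A$ with probability at least $1/2$ for all large $n$. We assume throughout that
$$2\le m\le n/(4\ln n),$$
the upper limit being the classical capacity for storing all patterns exactly [8].

At this capacity, typically $r_1=\Omega(n^{1/2})$, $r_2=\Omega(n^{3/4})$, $r_3=\Omega(n^{7/8})$, and so on. The first bound can be certified by the algorithm of [4]. We show that under the planted clique hypothesis the exponent $1/2$ cannot be improved for any fixed number of steps (Theorem 2). For the asymptotic radii we give an algorithm for every load in our range (Theorem 1). Under a second, less established hypothesis we give a matching hardness result (Theorem 3 and Corollary 2). Under that hypothesis, linear radii cease to be certifiable at about $\sqrt n$ patterns, although they exist up to capacity.

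The closest earlier work concerns sparse singular values. Wang, Berthet and Plan [13] derived the hardness of certifying restricted isometry from planted dense subgraphs. A failure of restricted isometry need not keep errors alive for several steps, however, and our reduction must plant a whole trajectory. Diakonikolas, Hopkins, Pensia and Tiegel [3] certify that all submatrices of $A$ with $s=o(n)$ rows have norm $o(\sqrt n)$. They need time $n^{O(1/\epsilon)}$ for $s$ up to $n^{3/2-\epsilon}/m$, and quasipolynomial time to come within logarithmic factors of $n^{3/2}/m$. Lemma 3 below reaches the latter range in polynomial time for sign matrices.

We write $L=\ln n$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and "w.h.p." means with probability $1-o(1)$. Integer parameters are efficiently computable functions of $n$, and $n$ is large. Unmarked matrix norms are operator norms. For a matrix $R$, let $R_S$ consist of the rows in $S$, and let $\|R\|_s$ be the largest norm of a submatrix with at most $s$ rows and $s$ columns. For a vector $h$, put $h(E)=\sum_{i\in E}h_i$.

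Multiplying row $i$ of $A$ and state $x_i$ by $u_i$, for every $i$, gives a *normal form* in which $u$ is the all-ones vector. This affects only the breaking of ties, which none of our arguments uses. In normal form, let $M_i=\sum_jw_{ij}$. If $E$ is the set of erroneous nodes, the input to node $i$ is
$$M_i-2(W1_E)_i. \tag{1}$$
The node becomes correct if this is positive, and erroneous if it is negative. Up to an additive constant and a positive factor, the energy of the state is
$$\Psi(E)=M(E)-1_E^TW1_E .$$
Asynchronous computations never increase $\Psi$, and they end in stable vectors [5]. We call $A$ *regular* if $n/4\le M_i\le 2n$ for all $i$. Regularity is easy to check.

We begin with the estimates that make the radii large. They are standard, and Proposition 1 is a form of the analysis of Komlós and Paturi [6].

**Lemma 1** *Let $1\le s\le n$.*

*(a) If $\|R\|_s<a$ and $|E|\le s$, then $|(R1_E)_i|\ge a$ for at most $\|R\|_s^2|E|/a^2$ indices $i$.*

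*(b) If $A$ is regular and $\|W\|_s\le n/16$, then $r_\infty\ge s$ and $r_{\rm as}\ge\lfloor s/12\rfloor$.*

**Proof** (a) A set $T$ of at most $s$ such indices satisfies $a^2|T|\le\|R\|_s^2|E|<a^2s$. Hence there are fewer than $s$ of them, and we may let $T$ contain them all.

(b) By (1), and by (a) with $a=n/8$, a synchronous step reduces any $t\le s$ errors to at most $t/4$. So $r_\infty\ge s$, and $u$ is the only stable vector within distance $s$. For $|E|\le s$ we have
$$\tfrac{3}{16}n|E|\le\Psi(E)\le\tfrac{33}{16}n|E|.$$
An asynchronous computation that starts with at most $s/12$ errors therefore never reaches $s$ errors, and must end in $u$. □

**Lemma 2** *(a) W.h.p. a random $A$ is regular and satisfies $\|W\|_s\le C\sqrt{sn}$ for all $s$.*

*(b) Let $Y$ be a random $n\times p$ matrix with $\mathbb E\exp(t\,x^TYw)\le\exp(\sigma^2t^2/2)$ for all real $t$ and unit vectors $x,w$. Given $1\le s\le n$, w.h.p. all sets $S$ of size at most $s$ satisfy $\|Y_S\|^2\le C\sigma^2(p+s\ln(en/s))$.*

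**Proof** (a) The difference $M_i-(n-1)$ is a sum of fewer than $nm$ independent signs. By Hoeffding's inequality, its absolute value exceeds $0.74n$ with probability at most $2n^{-1.09}$. This gives regularity.

By [12, Theorem 4.6.1], a fixed principal $p\times p$ submatrix of $W$ has norm at most $C(\sqrt m(\sqrt p+t)+(\sqrt p+t)^2)$, except with probability $2e^{-t^2}$. Take $t^2=2p\ln(en/p)$. The norm bound is then at most $C\sqrt{pn}$, and the failure probabilities of all principal submatrices sum to at most $2\sum_p(en/p)^{-p}=o(1)$. Every $s\times s$ submatrix lies in a principal one of order at most $2s$.

(b) We may assume $|S|=s$. Then $\|Y_S\|$ is at most twice the maximum of $x^TY_Sw$ over $1/4$-nets of the two unit spheres, of sizes at most $9^s$ and $9^p$. Apply the Chernoff bound, and a union bound over the nets and the at most $(en/s)^s$ sets $S$. □

**Proposition 1** *W.h.p. $r_k\ge\lfloor cn^{1-2^{-k}}\rfloor$ for all $k\ge1$, and $r_\infty,r_{\rm as}\ge cn$.*

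**Proof** By Lemmas 1(a) and 2(a), there is a constant $C_1>1$ such that one step turns any $s<n/C_1$ errors into at most $C_1s^2/n$ errors. Thus $C_1s/n$ is replaced by at most its square. If it is initially at most $n^{-2^{-k}}$, fewer than one error remains after $k$ steps. The last claim follows from Lemmas 1(b) and 2(a). □

We turn to certification, taking the positive result first.

**Theorem 1** *For all $2\le m\le n/(4\ln n)$, a deterministic polynomial time algorithm certifies*
$$r_\infty,\ r_{\rm as}\ \ge\ c\min\Big\{n,\ \frac{n^{3/2}}{m\ln^{3/2}n}\Big\}.$$

The main work is in the next lemma. As in [3], we bound a norm by the trace of a power. The power used there grows as $\epsilon$ decreases. Here the fourth power suffices, because we center the matrices and discard the backtracking terms, a device familiar from spectral refutation [9]. The resulting sum is symmetric in nodes and patterns, so we can take the trace in whichever dimension is smaller.

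**Lemma 3** *One can compute in polynomial time a number $\Lambda=\Lambda(A)\ge0$ such that, for every $A$ and every set $S$ of $s\ge1$ nodes,*
$$\|A_S\|^2\le s+m+(s^2\Lambda)^{1/4}.$$
*For random $A$ it satisfies $\mathbb E\Lambda\le Cn(n+m^2L^3)$.*

**Proof** Let $a_i\in\{-1,+1\}^m$ be row $i$ of $A$, written as a column, and put $B_i=a_ia_i^T-I$. Call $(i,j,i',j')$ *admissible* if $\{i,i'\}\cap\{j,j'\}=\emptyset$, and give it the value $\operatorname{tr}(B_iB_jB_{i'}B_{j'})$. Let $\tau$ be the largest absolute value of an admissible quadruple.

Let $Z$ be the symmetric $n^2\times n^2$ matrix whose entry in row $(i,i')$ and column $(j,j')$ is this value if the four indices are distinct, and zero otherwise. Define
$$\Lambda=2\lceil\|Z\|\rceil+4n\tau+806nm^2.$$
It is computable in polynomial time, by binary search with exact semidefiniteness tests.

1. *The inequality.* Let $N(S)$ be the sum of the values of the admissible quadruples in $S^4$. Those with distinct indices contribute $(1_S\otimes1_S)^TZ(1_S\otimes1_S)$, and there are at most $2s^3$ others. Hence $N(S)\le s^2(\|Z\|+2n\tau)$. It is therefore enough to prove
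$$\|A_S\|^2\le\max\{s,m\}+\big(2N(S)+806s^2m^2\min\{s,m\}\big)^{1/4}. \tag{2}$$

   Since $B_i$ has zero diagonal, $N(S)$ is the sum of the products
$$a_{i\alpha}a_{i\beta}\,a_{j\beta}a_{j\gamma}\,a_{i'\gamma}a_{i'\delta}\,a_{j'\delta}a_{j'\alpha}$$
in which both $(i,j,i',j')$ and $(\alpha,\beta,\gamma,\delta)$ are admissible. This sum is unchanged when $A_S$ is transposed. In proving (2) we may thus assume $s\ge m\ge1$.

   Put $P_r=\sum_{i\in S}B_i^r$ and $P=P_1=A_S^TA_S-sI$. Inclusion–exclusion over the four forbidden equalities gives
$$N(S)=\operatorname{tr}P^4-4\operatorname{tr}(P_2P^2)+4\operatorname{tr}(P_3P)+2\operatorname{tr}(P_2^2)-3\operatorname{tr}P_4 .$$
We have $B_i^2=(m-2)B_i+(m-1)I$. Hence $P_2=(m-2)P+(m-1)sI$, and $P_3$ equals $((m-2)^2+m-1)P$ plus a multiple of $I$. As $\operatorname{tr}P=0$, the third and fourth terms are nonnegative. Also $\operatorname{tr}P_4=s((m-1)^4+m-1)\le sm^4$.

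   Write the $m$ eigenvalues of $P$ as $\pm x\sqrt{ms}$ with $x\ge0$. Using $m\le\sqrt{ms}$ and $x^4-4x^3-4x^2\ge x^4/2-400$, we obtain
$$N(S)\ge m^2s^2\sum(x^4-4x^3-4x^2)-3sm^4\ge\tfrac12\|P\|^4-403s^2m^3 .$$
Since $\|A_S\|^2\le s+\|P\|$, this proves (2).

2. *The expectation.* Except with probability $n^{-30}$,
$$\|A\|\le C\sqrt n\qquad\text{and}\qquad|a_i^Ta_j|\le C\sqrt{mL}\quad(i\ne j). \tag{3}$$
All quantities estimated below are always at most $n^{20}$, so bounds valid under (3) also hold in expectation, up to an additive $o(1)$. Expanding the four factors $B$ shows that (3) implies $\tau\le Cm^2L^2$. It remains to bound $\mathbb E\|Z\|$.

   For a partition of the nodes into $V_1,\dots,V_4$, let $Z'$ retain the entries of $Z$ with $(i,j,i',j')\in V_1\times V_2\times V_3\times V_4$. The average of $Z'$ over all partitions is $Z/4^4$. It thus suffices to bound $\mathbb E\|Z'\|^2$ for each fixed partition.

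   For $m\times m$ matrices $F,G$, and for families $\mathcal F,\mathcal G$ of such matrices, define
$$\psi(F,G)=\big(\operatorname{tr}(FB_jGB_{j'})\big)_{j\in V_2,\,j'\in V_4},\qquad \Gamma(\mathcal F,\mathcal G)=\sum_{F\in\mathcal F,\,G\in\mathcal G}\psi(F,G)\psi(F,G)^T .$$
Then $\|Z'\|^2=\|\Gamma(\mathcal B_1,\mathcal B_3)\|$, where $\mathcal B_r=(B_i)_{i\in V_r}$. Let $\mathcal U$ be the family of the $m^2$ matrix units. The entries of $B_i$ above the diagonal are orthonormal random variables, so every fixed linear functional $f$ satisfies
$$\mathbb Ef(B_i)^2\le2\sum_{U\in\mathcal U}f(U)^2. \tag{4}$$
We also use the following consequence of [11, Theorem 5.1]. If the $T_i$ are independent positive semidefinite random matrices of order at most $n^3$, then
$$\mathbb E\Big\|\sum T_i\Big\|\le2\Big\|\sum\mathbb ET_i\Big\|+CL\,\mathbb E\max\|T_i\|. \tag{5}$$

   Apply (4) and (5) to the rows in $V_1$, with the other rows fixed. This gives
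$$\mathbb E\|Z'\|^2\le4n\,\mathbb E\|\Gamma(\mathcal U,\mathcal B_3)\|+CL\,\mathbb E\max_{i\in V_1}\|\Gamma(B_i,\mathcal B_3)\|.$$
Apply them again to the rows in $V_3$, regarding the maximum over $i$ as the norm of a block diagonal matrix. With $i\in V_1$ and $i'\in V_3$, we get
$$\begin{aligned}\mathbb E\|Z'\|^2\le C\,\mathbb E\Big[\,&n^2\|\Gamma(\mathcal U,\mathcal U)\|+nL\max_{i'}\|\Gamma(\mathcal U,B_{i'})\|\\&+nL\max_i\|\Gamma(B_i,\mathcal U)\|+L^2\max_{i,i'}\|\Gamma(B_i,B_{i'})\|\,\Big].\end{aligned}$$
The terms are bounded as follows.

   - The matrix $\Gamma(\mathcal U,\mathcal U)$ is the Kronecker product of the Gram matrices of $\mathcal B_2$ and $\mathcal B_4$, which are independent. Applying (4) and (5) to $\operatorname{vec}(B_j)\operatorname{vec}(B_j)^T$ shows that each has expected norm at most $4n+CLm^2$.

   - Write $B=B_{i'}$. The norm of $\Gamma(\mathcal U,B)$ is the maximum of $\|\psi(F,B)\|^2$ over matrices $F$ of Frobenius norm 1. The entries of $\psi(F,B)$ are
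$$(a_j^TBa_{j'})(a_{j'}^TFa_j)-a_j^TBFa_j-a_{j'}^TFBa_{j'}+\operatorname{tr}(FB).$$
Under (3) we have $|a_j^TBa_{j'}|\le CmL$ and $\|Ba_j\|,\|Ba_{j'}\|\le Cm\sqrt L$. Moreover $\sum_{j,j'}(a_{j'}^TFa_j)^2\le\|A\|^4$, the sums $\sum_j\|Fa_j\|^2$ and $\sum_{j'}\|F^Ta_{j'}\|^2$ are at most $\|A\|^2$, and $|\operatorname{tr}(FB)|\le m$. Hence $\|\Gamma(\mathcal U,B)\|\le Cn^2m^2L^2$. By cyclicity of the trace, the same bound holds for $\Gamma(B_i,\mathcal U)$.

   - Under (3), $\|\Gamma(B_i,B_{i'})\|\le n^2\tau^2\le Cn^2m^4L^4$.

   Altogether $\mathbb E\|Z'\|^2\le Cn^2(n+m^2L^3)^2$, as required. □

**Proof of Theorem 1** Let $s=\lfloor c_0\min\{n,\ n^{3/2}/(mL^{3/2})\}\rfloor$, where $c_0\le1/100$ is a small constant. Accept if $A$ is regular and
$$2s+m+(4s^2\Lambda)^{1/4}\le n/16 .$$
The principal submatrix of $W$ on a set $S$ has its eigenvalues in $[-m,\|A_S\|^2]$. By Lemma 3 for $|S|\le2s$, acceptance implies $\|W\|_s\le n/16$, and Lemma 1(b) gives the radii.

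For random $A$ we have $\mathbb E(4s^2\Lambda)\le Cc_0^2n^4$. If $c_0$ is small enough, Markov's inequality gives $4s^2\Lambda\le(n/32)^4$ with probability at least $0.9$. Since $2s+m\le n/32$, the algorithm accepts with probability at least $0.9-o(1)$. □

Next we bound the number of steps. In the *planted clique problem* $\mathrm{PC}(K)$, the input is a uniformly random graph on $2n$ vertices, to which a clique on $K$ random vertices may have been added. We call a problem of distinguishing two distributions *hard* if no randomized polynomial time test has acceptance probabilities that differ by at least $1/3$ for all large $n$. The *planted clique hypothesis* states that $\mathrm{PC}(\lfloor n^{1/2-\delta}\rfloor)$ is hard for every fixed $\delta>0$.

**Theorem 2** *Fix $\epsilon>0$.*

*(a) Assume the planted clique hypothesis. For every fixed $k\ge1$ there is a $\delta>0$ such that $r_k\ge n^{1/2+\epsilon}$ cannot be certified when $n^{1-\delta}\le m\le n/(4\ln n)$.*

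*(b) Assume that $\mathrm{PC}(\lfloor\sqrt n/\ln n\rfloor)$ is hard. For $m=\lfloor n/(4\ln n)\rfloor$ and any $1\le k=o(\ln n/\ln\ln n)$, the bound $r_k\ge n^{1/2+\epsilon}$ cannot be certified.*

The idea is to divide the clique among $k+1$ groups of nodes, and to spread it more thinly in each successive group. Errors in a thinly marked group are numerous enough to overturn the fewer, more strongly marked nodes of the group below. The errors then descend one group per step. We convert edges to Gaussians as in [13]. Spreading a planted signal by an orthogonal map is an idea from [2].

**Proof** In case (a), let $\delta=\min\{\epsilon,0.01\}/(7k)$ and $K=\lfloor n^{1/2-\delta}\rfloor$. In case (b), let $K=\lfloor\sqrt n/\ln n\rfloor$. Let $D$ be the least power of two with
$$\sqrt D\ge1000\,kn^2/(K^2m),$$
and put $d=D^k$. Then $D=O(n^{6\delta})$ in case (a), and $D=O(L^8)$ in case (b). In both cases
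$$d\le n^{0.01},\quad Kd\le n^{1/2+\epsilon},\quad n^{0.495}\le K\le\sqrt n,\quad m\ge n^{0.99},\quad k\le L .$$

From a graph on $2n$ vertices we build $A$ as follows:

- Assign $n$ of the vertices to the nodes, and $m-1$ others to the columns $2,\dots,m$.
- For each node $i$ and column $\alpha\ge2$, draw an independent standard normal $z_{i\alpha}$. Put $g_{i\alpha}=|z_{i\alpha}|$ if $i$ and $\alpha$ are adjacent, and $g_{i\alpha}=-|z_{i\alpha}|$ otherwise.
- Choose disjoint groups, numbered $0,\dots,k$, of $d\lfloor n/(d(k+1))\rfloor$ nodes each. Cut group $\ell$ into blocks of size $D^\ell$. Each leftover node is a block by itself.
- On a block of size $b$, let column $\alpha$ of $A$ be $\operatorname{sgn}(Hg)$. Here $g$ lists the $g_{i\alpha}$ of the block, and $H$ is the $b\times b$ Sylvester–Hadamard matrix.
- Let the first column be all ones. Finally, multiply the rows by independent random signs.

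The matrix before the last multiplication is the normal form of $A$, and we analyze that. Generating the normal variables to $O(\log n)$ bits changes the outcome with probability $o(1)$.

Given a certification algorithm, accept the graph if $A$ is regular and the algorithm accepts $A$. We show that this test solves $\mathrm{PC}(K)$.

1. Suppose that no clique was added. The $g_{i\alpha}$ are independent standard normal variables, and $H/\sqrt b$ is orthogonal. Thus $A$ is uniformly random, and the test accepts with probability at least $1/2-o(1)$.

2. Suppose that a clique was added. It suffices to show that w.h.p. either $A$ is not regular or $r_k<Kd$.

   *The position of the clique.* Let $Q$ be the set of columns in the clique, and let $\kappa=|Q|$. By Chebyshev's inequality for hypergeometric variables, w.h.p. $\kappa\ge Km/(3n)$ and every group contains at least $K/(6k)$ clique vertices. The expected number of pairs of clique vertices that share a block is at most $nd(K/2n)^2\le d$. So w.h.p. every group has at least $K/(8k)$ blocks with exactly one clique vertex. Condition on such a position.

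   The columns are now independent. Those outside $Q$, other than the first, are uniform. Those in $Q$ have a common mean $h\in[-1,1]^n$. It vanishes on blocks without clique vertices, so it has at most $Kd$ nonzero entries.

   Consider a block of size $b$ whose only clique vertex is $j$. For $\alpha\in Q$, the entry $a_{i\alpha}$ is distributed as $\operatorname{sgn}(H_{ij}|z|+\sqrt{b-1}\,z')$, with $z,z'$ independent standard normal. By the arcsine formula for normal signs,
$$h_i=H_{ij}\,\tfrac2\pi\arcsin(b^{-1/2}).$$
At least half of the entries in each column of $H$ are $+1$. Hence group $\ell$ contains a set $T_\ell$ with
$$h_i\ge\tfrac12D^{-\ell/2}\quad(i\in T_\ell),\qquad h(T_\ell)\ge\frac{KD^{\ell/2}}{32k}. \tag{6}$$

   *The weights.* Put $s=2Kd\le2n^{0.51}$, and write $W=\kappa hh^T+R$. We claim that w.h.p. $\|R\|_s\le n^{0.8}$. Write the columns in $Q$ as $h\mathbf 1^T+Y$, and let $W_0$ be the Hebbian matrix of the other columns. Then
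$$R=W_0+h\mathbf 1^TY^T+Y\mathbf 1h^T+YY^T-\kappa I .$$
Lemma 2(a) gives $\|W_0\|_s\le Cn^{0.755}$, and clearly $\|h\mathbf 1^T\|\le K\sqrt d\le n^{0.505}$. The parts of $Y$ belonging to different pairs of a block and a column are independent and centered, and each has at most $d$ entries. By Hoeffding's lemma and the Cauchy–Schwarz inequality, Lemma 2(b) applies with $\sigma^2=d$. Thus $\|Y_S\|^2\le Cd(\kappa+sL)\le n^{0.53}$ for all $|S|\le s$, which proves the claim.

   By Lemma 1(a), for every $E$ with $|E|\le s$, the set
$$X_E=\{i:\ |(R1_E)_i|\ge n/8\}$$
has at most $128n^{0.11}\le n^{0.12}$ elements.

   *The trajectory.* Assume that $A$ is regular. Say that an error set $E$ *has level $\ell$* if
$$|E|\le s\qquad\text{and}\qquad h(E)\ge\frac{KD^{\ell/2}}{64k}.$$
By (6), the set $E^+=\{i:h_i>0\}$ has level $k$.

   Let $E$ have level $\ell\ge1$, and let $E'$ be the error set one step later. By (1), the input to a node $i\notin X_E$ differs from $M_i-2\kappa h_ih(E)$ by less than $n/4$. If $h_i\le0$, the input is therefore positive. If $i\in T_{\ell-1}$, it is negative, because
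$$\kappa h_ih(E)\ge\frac{Km}{3n}\cdot\frac{D^{-(\ell-1)/2}}2\cdot\frac{KD^{\ell/2}}{64k}=\frac{K^2m\sqrt D}{384kn}>2n .$$
Thus $T_{\ell-1}\setminus X_E\subseteq E'\subseteq E^+\cup X_E$. It follows that $|E'|\le Kd+n^{0.12}\le s$ and $h(E')\ge h(T_{\ell-1})-n^{0.12}$. Since $n^{0.12}\le K/(64k)$, (6) shows that $E'$ has level $\ell-1$.

   Starting from $E^+$, after $k$ steps we reach a set of level 0, which is nonempty. Hence $r_k<|E^+|\le Kd$. □

The theorem gives an average-case counterpart of the nonapproximability result of [4]. An *errorless approximation within a factor $F$* is an algorithm that, on every input, either gives up or returns a number between $r_k+1$ and $F(r_k+1)$.

**Corollary 1** *Assume the planted clique hypothesis, fix $k\ge2$ and $\epsilon>0$, and let $m=\lfloor n/(4\ln n)\rfloor$. No polynomial time errorless approximation within a factor $n^{1/2-2^{-k}-\epsilon}$ answers on two thirds of all $A$ for all large $n$.*

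**Proof** Accept when the answer is at least $cn^{1-2^{-k}}$, with $c$ from Proposition 1. This happens with probability at least $2/3-o(1)$, and it implies $r_k\ge n^{1/2+\epsilon/2}$. This contradicts Theorem 2(a). □

So on these nets the direct radius can be computed exactly, while under the hypothesis the two-step radius has no errorless approximation within $n^{1/4-\epsilon}$.

Finally we consider hardness for the asymptotic radii, including the asynchronous one. Theorem 2 does not cover them, since its errors are only shown to last $k$ steps. We shall instead plant a second stable vector close to $u$. As in [1], the planting must be hidden from the spectrum, and for this we use a different assumption.

Let $n^{3/2}/m\le s=o(n)$ and $\lambda=\sqrt{n/s}$. Let $y$ be the random variable of mean 0 and variance 1 that takes the three values
$$\lambda,\qquad-9\lambda,\qquad-8\lambda/(9\lambda^2-1).$$
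The probability of a value $x_1$ is $(1+x_2x_3)/((x_1-x_2)(x_1-x_3))$, where $x_2,x_3$ are the other two values. Thus the first two values have probabilities $(0.9+o(1))/\lambda^2$ and $(1/810+o(1))/\lambda^2$. The third moment is $x_1+x_2+x_3+x_1x_2x_3=0$.

The *hidden direction problem* $\mathrm{HD}(s)$ is to distinguish $n$ independent standard normal vectors in $\mathbb R^{m-1}$ from the vectors
$$g_i=\sqrt{0.9}\,\big(y_iv+(I-vv^T)z_i'\big)+\sqrt{0.1}\,z_i,\qquad i=1,\dots,n. \tag{7}$$
Here $v$ is a uniformly random unit vector, the $y_i$ are copies of $y$, the $z_i,z_i'$ are standard normal vectors, and all of these are independent.

This is an instance of non-Gaussian component analysis, and a noisy variant of the planted sparse vector problem of [7]. We make $y$ skewed because only its large values of one sign will help to sustain the errors.

**Theorem 3** *Let $n^{3/2}/m\le s=o(n)$. If $\mathrm{HD}(s)$ is hard, then neither $r_\infty\ge s$ nor $r_{\rm as}\ge s$ can be certified.*

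**Proof** Let $\hat A$ have rows $\hat a_i=\operatorname{sgn}(g_i)$. Form $A$ by adding a first column of ones and multiplying the rows by independent random signs. For standard normal input, $A$ is uniformly random. We use the same test as in Theorem 2. It suffices to show that under (7), w.h.p. either $A$ is not regular or some stable vector other than $u$ lies within distance $s$ of $u$. We again work in normal form.

W.h.p. $\|v\|_\infty^2\le CL/m$, and we condition on such a $v$. Since $\lambda^2\le m/\sqrt n$, we have $\lambda\|v\|_\infty=o(1)$. By Chebyshev's inequality, w.h.p. the vector $\mathbf y=(y_i)$ satisfies $\|\mathbf y\|^2\le2n$, and the set $P=\{i:y_i=\lambda\}$ has size $p=(0.9+o(1))s$.

1. *The quadratic part of the energy.* Given $y_i$, the coordinate $g_{i\alpha}$ is normal with mean $\sqrt{0.9}\,y_iv_\alpha$ and variance $1-0.9v_\alpha^2$. Hence
$$\mathbb E[\hat a_{i\alpha}\mid y_i]=y_i\mu_\alpha+O(|y_iv_\alpha|^3),\qquad \mu_\alpha=\frac{\sqrt{1.8/\pi}\;v_\alpha}{\sqrt{1-0.9v_\alpha^2}}. \tag{8}$$
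So $\mathbb E[\hat A\mid\mathbf y]$ differs from $\mathbf y\mu^T$ by $o(\sqrt n)$ in Frobenius norm, and $\|\mu\|^2=1.8/\pi+o(1)$.

   Given $\mathbf y$, the matrix $Y=\hat A-\mathbb E[\hat A\mid\mathbf y]$ has independent rows. Fix a unit vector $w$. Given also $z_i'$, the coordinates of $\hat a_i$ are independent, and the conditional mean of $w^T\hat a_i$ is a 3-Lipschitz function of $z_i'$. Hoeffding's lemma and Gaussian concentration show that Lemma 2(b) applies with $\sigma^2=1+9$. Hence w.h.p. $\|Y_S\|=o(\sqrt n)$ uniformly for $|S|\le s$. As $|\mathbf y(E)|\le\sqrt{2ns}$ for $|E|\le s$, we obtain, uniformly over these sets,
$$1_E^TW1_E=|E|^2+\|\hat A^T1_E\|^2-m|E|=\frac{1.8}\pi\,\mathbf y(E)^2+o(ns). \tag{9}$$

2. *The linear part.* Without conditioning on $\mathbf y$, the rows $\hat a_j$ are independent and identically distributed. By (8) and $\mathbb Ey=0$, their mean has $\ell_1$ norm $O(\lambda\|v\|_\infty)=o(1)$. By part 1, their second moment in any unit direction is $O(1)$. Given $y_i$ and $\hat a_i$, the sum $M_i-(n-1)=\sum_{j\ne i}\hat a_i^T\hat a_j$ therefore has mean $o(n)$ and variance $O(nm)=o(n^2)$. By Markov's inequality, w.h.p.
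$$\sum_{i\in P}|M_i-n|=o(ns). \tag{10}$$

3. *An energy barrier.* Assume that $A$ is regular, and put $f=\lfloor p/50\rfloor$. Every set within distance $f$ of $P$ is nonempty and has at most $s$ elements. Let $E$ arise from $P$ by deleting $f_1$ nodes and adding $f_2$ others, where $f_1+f_2=f$. Outside $P$ we have $-9\lambda\le y_i<0$, so $0\le\mathbf y(E)\le\lambda(p-f_1)$. By (9), (10) and regularity,
$$\Psi(E)-\Psi(P)\ge-nf_1+\frac n4f_2+\frac{1.8}\pi\lambda^2f_1(2p-f_1)-o(ns).$$
Now $\lambda^2p=(0.9+o(1))n$ and $2p-f_1\ge1.98p$, while $1.8\cdot0.9\cdot1.98/\pi>1.02$. The right side is thus at least $nf/50-o(ns)>0$.

An asynchronous computation started with error set $P$ can therefore never reach distance $f$ from $P$. It ends in a stable vector with between 1 and $s$ errors. □

The hardness of $\mathrm{HD}(s)$ is an assumption, and we do not derive it from planted clique. As evidence for it, we show by the method of Mao and Wein [7] that polynomials of low degree cannot separate the two distributions.

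**Proposition 2** *Let $n^{3/2}/m\le s=o(n)$ and $D=o(sm/n^{3/2})$. A polynomial of degree at most $D$ that has mean 0 and variance 1 on standard normal input has mean $o(1)$ under (7).*

**Proof** Let $\eta_q$ be the orthonormal Hermite polynomials. For fixed $v$, the likelihood ratio of one sample $g$ is $\sum_qc_q\eta_q(v^Tg)$, where $c_q=0.9^{q/2}\,\mathbb E\eta_q(y)$. We have $c_0=1$ and $c_1=c_2=c_3=0$. Since $|\eta_q(x)|\le C^q\max\{1,|x|\}^q$, there is a constant $C_0$ with $|c_q|\le C_0^q\lambda^{q-2}$ for $q\ge4$.

For standard normal $g$, the expectation of $\eta_q(v^Tg)\eta_{q'}(v'^Tg)$ is $(v^Tv')^q$ if $q=q'$, and zero otherwise. By the Cauchy–Schwarz inequality, the square of the mean in question is therefore at most
$$\sum_{d=4}^Db_d\,\mathbb E(v^Tv')^d ,$$
where $v'$ is an independent copy of $v$, and $b_d$ is the coefficient of $x^d$ in $(\sum_qc_q^2x^q)^n$.

Take $x_0=1/(2C_0^2\lambda n^{1/4})$. As $\lambda\le n^{1/4}$, we have $c_q^2x_0^q\le2^{-q}/n$ for $q\ge4$, and hence $b_d\le ex_0^{-d}$. Also $0\le\mathbb E(v^Tv')^d\le(d/(m-1))^{d/2}$. The sum is thus at most $e\sum_{d\ge4}(CDn^{3/2}/(sm))^{d/2}=o(1)$. □

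**Corollary 2** *Assume that, for every fixed $\delta>0$, $\mathrm{HD}(s)$ is hard whenever $n^{3/2+\delta}/m\le s=o(n)$. Let $m=\lfloor n^a\rfloor$ with $0<a<1$ fixed, and put $b=\min\{1,\ 3/2-a\}$. For every fixed $\epsilon>0$, and for each of $r_\infty$ and $r_{\rm as}$, the lower bound $n^{b-\epsilon}$ can be certified and the lower bound $n^{b+\epsilon}$ cannot.*

**Proof** The first claim follows from Theorem 1 and needs no assumption. The second is trivial if $b=1$. Otherwise we may decrease $\epsilon$ until $b+\epsilon<1$, and apply Theorem 3 with $s=\lceil n^{b+\epsilon}\rceil$. □
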